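# Causal Inference with Many Discrete Treatments and a Categorical Unobserved Confounder: A Quasi-Analytic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionally independent treatments reveal the distribution of a categorical confounder, but they do not identify causal effects when the outcome model is unrestricted. We determine how large the interactions among treatments may be if many treatments are to close this gap. We consider $p$ finite-valued treatments, a fixed and known number $K$ of latent classes, class and single-treatment probabilities bounded below, and a bounded outcome whose $k$-way interactions sum in absolute value to at most $M_k/k!$. Let $\Lambda$ be a lower bound on the distance between any two classes, summed over treatments. We compute the limit, as $\Lambda\to\infty$, of the worst-case width of the identified set. It is zero if and only if $(M_k)$ satisfies the Denjoy–Carleman condition. Recovering each unit's confounder is neither necessary nor sufficient. When the condition holds, every fixed accuracy is attained with polynomially many observations once $\Lambda$ is large. When all class distances are of order $\Lambda=p^\beta$, $0<\beta<1$, we also find the exact limiting minimax risk for class-specific effects. It is a step function of $\log(np)/\log p_*$, where $p_*=p\max(1,p/\Lambda^2)^{K-1}$, and we determine it at all non-integer values above three.

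## 1 Introduction

When a study records many treatments for each unit, their dependence carries information about the confounder that drives them. The Deconfounder of Wang and Blei (2019) uses this information to adjust for a confounder $U$ that is never observed. D'Amour (2019) showed that the proposal faces a dilemma. If the treatments $A$ leave $U$ uncertain, the dependence between $U$ and the outcome $Y$ given $A$ is not identified. If they determine, or *pinpoint*, $U$, then positivity fails. For example, if a long list of prescriptions reveals a patient's hidden disease type, then each list is seen in only one type.

Saha, Bates and Shah (2026) showed that, for categorical $U$, mixture learning recovers the joint law of $(U,A)$. It remains to solve

$$\mathbb E[Y\mid A=a]=\sum_{u=1}^K \mathbb P(U=u\mid A=a)\,g_u(a),\qquad g_u(a)=\mathbb E[Y\mid A=a,U=u].$$

This is one equation in $K$ unknown functions. They solve it in a finite-dimensional outcome model with a positive definite Gram matrix. Their nonparametric extension, stated for proxies, assumes that the corresponding equation has a unique solution, and they leave nonparametric estimation open. Two questions remain.

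> **Identification.** Suppose that every treatment may affect the outcome and that interactions of every order are present. How large may the interactions be if many treatments are to determine the causal effect?

> **Estimation.** How many observations are then needed, and what is the cost of not observing the confounder?

We answer both for finite-valued treatments, a bounded outcome, a fixed known $K$, and class and single-treatment probabilities bounded below. The idea is to join a class's treatment distribution to the target intervention by a path of product measures. As the classes separate, the observed law determines every derivative of the mean outcome at the observed point of the path, even if no unit can be classified. Whether these derivatives determine the value at the endpoint is the classical question of quasi-analyticity.

**Contributions.**

1. Theorem 3.1 gives the exact limiting worst-case width of the identified set as the summed distance $\Lambda$ between classes grows. The limit is zero exactly under the Denjoy–Carleman condition. For instance, the total $k$-way interaction may grow like $(\log k)^k$, but not like $(\log k)^{1.01k}$.

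2. The positive part covers models in which the posterior of $U$ converges to its prior. The negative part holds in models where $U$ is recovered with exponentially small error. Proposition 3.3 shows that neither growing separation nor a categorical confounder can be dropped.

3. Theorem 5.1 gives a dichotomy. Either every fixed accuracy is attained, for large $\Lambda$ and all interventions at once, from polynomially many observations, or some accuracy is unattainable at every sample size.

4. For class distances of common order $p^\beta$ and sample sizes above an explicit power of $p$, Theorem 5.2 gives the limiting minimax risk for class-specific effects, with its exact constant, between consecutive critical sample sizes. Hiding the confounder is free when $\beta\ge1/2$. Otherwise it multiplies the effective dimension by $p^{(1-2\beta)(K-1)}$.

5. Theorem 6.1 carries the criterion over to proxies that all affect both treatment and outcome, under log-convex interaction bounds on the propensity and the outcome.

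**Related work.**

*Multiple treatments.* The identification theorems of Wang and Blei (2019) assume pinpointing, together with further conditions such as separability of the outcome or overlap for a subset of treatments. Ogburn et al. (2019) and Grimmer et al. (2023) examine these assumptions. Other positive results use a parametric binary outcome model (Kong et al., 2022), auxiliary variables or null treatments (Miao et al., 2023), or piecewise affine transformations of Gaussian mixtures (Burauel et al., 2024). Our lower bounds use the Bernoulli mixture of D'Amour (2019), with outcomes constructed to obey the interaction bounds. Kramer et al. (2026) give minimax lower bounds for high-dimensional discrete treatments.

*Mixture learning.* Our first stage adapts the three-view argument of Allman et al. (2009) and the simultaneous diagonalization used by Anandkumar et al. (2012). Moment matching is a standard source of lower bounds for nearby components (Heinrich and Kahn, 2018). Sood and Shah (2026) list overlapping components and continuous latent spaces among the open directions for causal mixture learning.

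*Extrapolation.* Differentiating or extrapolating in the treatment probability is an established device in randomized experiments with interference (Hu et al., 2022; Cortez et al., 2022). Gaillac and Gautier (2021) use quasi-analytic classes to identify random coefficient models. Our last estimation step is classical optimal recovery (Micchelli and Rivlin, 1977). The main new ingredients here are the separation of derivatives belonging to unobserved classes (Lemma A.4) and the matching constructions.

**Organization.** Section 2 collects known results. Section 3 gives the model and the identification theorem. Sections 4 and 5 present the estimator and its guarantees. Section 6 treats proxies, and Section 7 concludes. The appendices contain the auxiliary lemmas and the remaining proofs.

## 2 Background

### 2.1 Quasi-analytic classes

Fix positive numbers $M_0=1,M_1,M_2,\dots$ and $\kappa\in(0,1)$. Define

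$$\mathcal C=\{h\in C^\infty[0,1]:\|h^{(k)}\|_\infty\le M_k\text{ for all }k\ge0\},$$

$$\Delta_m=\max\{h(1):h\in\mathcal C,\ h^{(k)}(\kappa)=0\text{ for }0\le k<m\},\qquad m=1,2,\dots,\infty .$$

The set $\mathcal C$ is convex and symmetric. By the Arzelà–Ascoli theorem it is compact for uniform convergence of every derivative. Hence the maxima exist and $\Delta_m\downarrow\Delta_\infty$. The Denjoy–Carleman condition is

$$\sum_{k\ge1}\frac1{\underline M_k}=\infty,\qquad\text{where }\underline M_k=\inf_{j\ge k}M_j^{1/j}.\tag{QA}$$

**Theorem 2.1** (Hörmander, 1990, Theorems 1.3.8 and 1.3.5).

(i) *Under (QA), a function in $\mathcal C$ that vanishes at a point together with all its derivatives is identically zero.*

(ii) *If $\ell_0\ge\ell_1\ge\dots>0$ has finite sum $\ell$, there is a smooth $\varphi$ supported in $[0,\ell]$ with $\int\varphi=1$ and $|\varphi^{(k)}|\le2^k/(\ell_0\cdots\ell_k)$.*

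**Lemma 2.2.** *We have $\Delta_\infty=0$ if and only if (QA) holds. For finite $m$ there are weights $w_0,\dots,w_{m-1}$ such that*

$$\Big|h(1)-\sum_{k<m}w_kh^{(k)}(\kappa)\Big|\le\Delta_m\quad\text{for all }h\in\mathcal C.\tag{1}$$

*Proof.* Under (QA), part (i) gives $\Delta_\infty=0$. Otherwise take $\ell_0=\epsilon$ and $\ell_k=\min(\epsilon,2/\underline M_k)$, with $\epsilon$ so small that $\ell<1-\kappa$. All but finitely many $\ell_k$ equal $2/\underline M_k$, so $|\varphi^{(k)}|\le C\underline M_1\cdots\underline M_k\le CM_k$ for one constant $C$. A translate of $\varphi/C$ that is positive at $1$ vanishes near $\kappa$. Thus $\Delta_\infty>0$.

For (1), consider the normed space with unit ball $\mathcal C$. The functional $h\mapsto h(1)$ has norm $\Delta_m$ on the common kernel of the functionals $h\mapsto h^{(k)}(\kappa)$, $k<m$. Extend it from that kernel with the same norm, by the Hahn–Banach theorem. The extension differs from $h\mapsto h(1)$ by a combination of these $m$ functionals. ∎

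### 2.2 Product measures and minimum distance estimation

For product measures $Q=\bigotimes_jQ_j$ and $Q'=\bigotimes_jQ_j'$, put $d(Q,Q')=\sum_j\mathrm{TV}(Q_j,Q'_j)$. Kontorovich (2024, Theorem 1) proves that $\mathrm{TV}(Q,Q')\ge c\min\{1,(\sum_j\mathrm{TV}(Q_j,Q_j')^2)^{1/2}\}$ for a universal $c>0$. With at most $p$ factors, this and the usual coupling bound give

$$c\min\{1,d(Q,Q')/\sqrt p\}\le\mathrm{TV}(Q,Q')\le d(Q,Q').\tag{2}$$

If a family of distributions has an $\epsilon$-net of size $N$ in total variation, Yatracos's minimum distance estimate selects from $n$ observations a member of the net whose expected error is at most $C(\epsilon+\sqrt{\log(2N)/n})$ (Devroye and Lugosi, 2001, Chapters 6–7).

## 3 Many-treatment Causal Inference Framework

The confounder $U\in\{1,\dots,K\}$ is unobserved, and $K\ge2$. We observe $Y$ and $A=(A_1,\dots,A_p)\in\mathcal A^p$, where $\mathcal A$ has $q\ge2$ elements. The causal graph has edges $U\to A_j$, $U\to Y$ and $A_j\to Y$ for all $j$. In the terminology of Saha et al. (2026), the conditional and average treatment effects (CATE and ATE) are

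$$\tau_u(a)=\mathbb E^{do(A=a)}[Y\mid U=u]=g_u(a),\qquad\tau(a)=\sum_u\pi_ug_u(a),$$

where $\pi_u=\mathbb P(U=u)$. Fix $\kappa\in(0,1/q)$ and $\pi_0\in(0,1/K]$.

**Assumption 3.1** (Conditional independence and positivity). Given $U=u$, the law of $A$ is a product $Q_u=\bigotimes_jQ_{j,u}$. Moreover, $\pi_u\ge\pi_0$ and $Q_{j,u}(x)\ge\kappa$ for all $u,j,x$.

Positivity is imposed on each treatment separately. Every full treatment vector has exponentially small probability.

**Assumption 3.2** (Separation). $d(Q_u,Q_v)\ge\Lambda$ for all $u\ne v$.

For $a,b\in\mathcal A^p$, the factorial interaction of the treatments in $S$ is

$$\nabla_Sg(a,b)=\sum_{J\subseteq S}(-1)^{|S|-|J|}g(b_J,a_{J^c}).$$

Put $I_k(g)=k!\max_{a,b}\sum_{|S|=k}|\nabla_Sg(a,b)|$. In particular, $I_0(g)=\|g\|_\infty$.

**Assumption 3.3** (Outcome model). $|Y|\le1$, and $I_k(g_u)\le M_k$ for all $u$ and $k$.

Let $\mathcal M_p(\Lambda)$ be the set of models satisfying these assumptions. Every function on $\mathcal A^p$ has a positive multiple that obeys Assumption 3.3. The assumption therefore imposes no linear restriction, and effects are in general only partially identified at finite $p$.

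**Notation.** We write $[t^k]F$ for a Taylor coefficient at zero. Unless stated otherwise, constants depend only on $K,q,\kappa,\pi_0,(M_k)$ and the order of the coefficient concerned.

### 3.1 Concrete examples

*Outcomes.* Let $g(a)=\sigma(\sum_jf_j(a_j))$, where the oscillations of the $f_j$ sum to at most $B$. Writing $\nabla_Sg$ as an iterated integral of $\sigma^{(k)}$ gives $I_k(g)\le B^k\|\sigma^{(k)}\|_\infty$. For the logistic, probit and tanh links we may take $M_k=C^kk!$, which satisfies (QA). The same bound holds for convex combinations, and hence for such one-hidden-layer networks of any width. The sequence $M_k=k!(\log(k+e))^{\alpha k}$, $\alpha\ge0$, satisfies (QA) exactly when $\alpha\le1$.

*Treatments.* Fix a target $a$, and let $T(b)$ be the fraction of coordinates with $b_j=a_j$. For $\kappa\le\theta\le1-(q-1)\kappa$, define the product law

$$B_\theta(b)=\theta^{\,pT(b)}\Big(\frac{1-\theta}{q-1}\Big)^{p(1-T(b))}.$$

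Then $d(B_\theta,B_{\theta'})=p|\theta-\theta'|$. We will often use the mixture

$$\pi_u=1/K,\qquad Q_u=B_{\theta_u},\qquad\theta_u=\kappa+(u-1)\Lambda/p.\tag{3}$$

If $\Lambda\to\infty$ and $\Lambda=o(\sqrt p)$, the Kullback–Leibler divergences between classes tend to zero, so $A$ says asymptotically nothing about $U$. Confounding at the target is nevertheless severe, because $\mathbb P(U=K\mid A=a)\to1$.

*Mirror pairs.* Given a mixture and functions $g_u$ with $I_k(g_u)\le M_k$, consider the two models in which $Y\in\{-1,1\}$ has conditional means $g_u$ and $-g_u$. With $\mu(A)=\mathbb E[g_U(A)\mid A]$, their observed laws have Hellinger affinity $\mathbb E\sqrt{1-\mu(A)^2}\ge1-\mathbb E\mu(A)^2$. The observed laws coincide if $\mu=0$.

### 3.2 Tilts and paths

A *direction* is a tuple $\psi=(\psi_j)_{j\le p}$ of functions $\mathcal A\to[-1,1]$. For a product law $Q$ and a function $g$, define

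$$W_t(b)=\prod_j(1+t\psi_j(b_j)),\qquad L_Q(t)=\log\mathbb E_QW_t,\qquad G^\psi_{Q,g}(t)=e^{-L_Q(t)}\,\mathbb E_Q[gW_t].$$

Write $L_v=L_{Q_v}$ and $x_v=[t]L_v=\sum_j\mathbb E_{Q_v}\psi_j$. The observed law determines

$$\mathbb E[YW_t(A)]=\sum_v\pi_ve^{L_v(t)}G^\psi_{Q_v,g_v}(t).\tag{4}$$

Put $s_0=4^{-K^2}$. We call $\psi$ *separating* if $|x_v-x_w|\ge s_0\,d(Q_v,Q_w)$ for all $v\neq w$. Lemma A.2 constructs $\psi^0$ such that $\psi^0+s\xi$ is a separating direction for every direction $\xi$ and every $|s|\le s_0$.

Suppose that $Q_j(a_j)\ge\kappa$ for all $j$. The *path function* of $(Q,g,a)$ is

$$h(x)=\int g\;d\bigotimes_j\Big(Q_j+\frac{x-\kappa}{1-\kappa}(\delta_{a_j}-Q_j)\Big),\qquad0\le x\le1.$$

Each factor is a probability measure, and $h(1)=g(a)$. For the direction

$$\xi_j(x)=\kappa\big(\mathbf 1\{x=a_j\}/Q_j(a_j)-1\big),\tag{5}$$

we have $G^\xi_{Q,g}(t)=h(\kappa+\kappa(1-\kappa)t)$. The coefficient $[t^k]G^\psi_{Q,g}$ is a homogeneous polynomial of degree $k$ in $\psi$. Taking its $k$th difference along $\psi^l=\psi^0+(ls_0/m)\xi$ therefore gives, for $k<m$,

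$$h^{(k)}(\kappa)=\Big(\frac m{s_0\kappa(1-\kappa)}\Big)^k\sum_{l=0}^k(-1)^{k-l}\binom kl\,[t^k]G^{\psi^l}_{Q,g}.\tag{6}$$

### 3.3 Identification

Let $\mathsf W_{\rm ATE}(\Lambda)$ be the supremum of $|\tau(a)-\tau'(a)|$ over all $p$, all $a\in\mathcal A^p$, and all pairs of models in $\mathcal M_p(\Lambda)$ with the same law of $(A,Y)$. For $\Lambda\ge9K^4$, such a pair has the same $(\pi_u,Q_u)$ after relabelling, by Lemma A.3. Define $\mathsf W_{\rm CATE}(\Lambda)$ in the same way from $\max_u|\tau_u(a)-\tau'_u(a)|$.

**Theorem 3.1.** *Under Assumptions 3.1–3.3,*

$$\lim_{\Lambda\to\infty}\mathsf W_{\rm CATE}(\Lambda)=2\Delta_\infty,\qquad\lim_{\Lambda\to\infty}\mathsf W_{\rm ATE}(\Lambda)=2(1-\pi_0)\Delta_\infty .$$

*In particular, each limit is zero if and only if (QA) holds. When (QA) fails, both limits are approached arbitrarily closely by models in which $U$ is recovered from $A$ with error probability exponentially small in $p$.*

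We prove the upper bound in a stable form, which is also used for estimation. Let $P_A$ be the law of $A$ under a model $P$, and set

$$\rho(P,P')=\mathrm{TV}(P_A,P'_A)+\max_{S,b}\big|(\mathbb E_P-\mathbb E_{P'})[Y\mathbf 1\{A_S=b_S\}]\big|.$$

**Proposition 3.2.** *For every $\epsilon>0$ there is $r$ with the following property. If $\Lambda\ge r$ and $P,P'\in\mathcal M_p(\Lambda)$ satisfy $\rho(P,P')\le p^{-r}$, then after relabelling, for every $u$,*

$$|\pi_u-\pi'_u|+d(Q_u,Q'_u)\le\epsilon,\qquad\|g_u-g_u'\|_\infty\le2\Delta_\infty+\epsilon.$$

*Proof.* Suppose not, and take counterexamples with $r\to\infty$. Then $p\ge\Lambda\to\infty$. Call a sequence *negligible* if it is $O(p^{-N})$ for every $N$.

**Step 1: the mixtures agree.** By Lemma A.3, after relabelling, all $|\pi_v-\pi'_v|$ and $d(Q_v,Q_v')$ are negligible. So it is the second inequality that fails, at some class $u$ and target $a$. Passing to a subsequence, we fix $u$. Put $f_v=(g_v-g'_v)/2$. Then $I_k(f_v)\le M_k$ and $|f_u(a)|>\Delta_\infty+\epsilon/2$.

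**Step 2: the tilted difference is negligible.** Replacing $(\pi',Q')$ by $(\pi,Q)$ changes $P'$ negligibly in total variation. Hence $\sum_v\pi_v\mathbb E_{Q_v}[f_v\mathbf 1\{A_S=b_S\}]$ is negligible, uniformly in $S$ and $b$. The function $[t^k]W_t$ is a combination of at most $(qp)^k$ such indicators, with coefficients in $[-1,1]$. Thus, for any sequence of directions, every coefficient of

$$F(t)=\sum_ve^{L_v(t)}\,\pi_vG^\psi_{Q_v,f_v}(t)$$

is negligible.

**Step 3: each class contributes nothing.** Let $\psi$ be separating. Then $|x_v-x_w|\to\infty$ for $v\ne w$. By Lemma A.1(a,b), each coefficient of $\pi_vG^\psi_{Q_v,f_v}$ is bounded, each coefficient of $L_v$ is $O(p)$, and each coefficient of $L_v-L_w$ is $O(|x_v-x_w|)$. Lemma A.4, with $\lambda=2p$, gives $[t^k]G^\psi_{Q_u,f_u}\to0$ for every $k$.

**Step 4: extrapolation.** Let $h$ be the path function of $(Q_u,f_u,a)$. It lies in $\mathcal C$ by Lemma A.1(d). By Step 3 and (6), $h^{(k)}(\kappa)\to0$ for every $k$. By compactness, a subsequence converges to some $h_\infty\in\mathcal C$ that vanishes to infinite order at $\kappa$. But $|h_\infty(1)|\ge\Delta_\infty+\epsilon/2$, a contradiction. ∎

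*Proof of Theorem 3.1.* **Step 1: upper bounds.** Proposition 3.2 with $\rho=0$ gives the bound for the CATE. Equality of the observed laws also gives $\sum_u\pi_uQ_u(a)(g_u(a)-g'_u(a))=0$. Hence $g_u(a)-g_u'(a)\le0$ for at least one $u$, and

$$\tau(a)-\tau'(a)\le(1-\pi_0)\max_u|g_u(a)-g'_u(a)|.$$

Exchanging the two models gives the bound for the ATE.

**Step 2: lower bounds.** By Lemma 2.2 we may assume that (QA) fails. The sequence $1/\underline M_k$ is then nonincreasing and summable, so $\underline M_k/k\to\infty$.

Let $h$ attain $\Delta_\infty$. Redefine it to be zero on $(-\infty,\kappa]$, which preserves smoothness and the derivative bounds. Fix a small $\epsilon>0$ and numbers $\kappa\le\theta_1<\dots<\theta_K=\kappa+\epsilon$. Take $Q_u=B_{\theta_u}$, $\pi_K=\pi_0$, and equal weights for the other classes. The separation grows linearly in $p$, and thresholding $T(A)$ recovers $U$ with exponentially small error. Set

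$$g_u(b)=h(T(b)-\epsilon)\quad(u<K),\qquad g_K(b)=-\sum_{u<K}\frac{\pi_uQ_u(b)}{\pi_KQ_K(b)}\,g_u(b).$$

Then $\mu=0$, and Lemma A.1(d) gives $I_k(g_u)\le M_k$ for $u<K$.

It remains to check $g_K$. For $u<K$, the quantity $p^{-1}\log(Q_u/Q_K)$ is a decreasing affine function of $T$ that does not depend on $p$ and is negative at $T=\theta_K$. Also, $g_u$ vanishes for $T\le\theta_K$. Hence $\|g_K\|_\infty\le\pi_0^{-1}e^{-2cp}$ for some $c>0$ depending on the $\theta_u$, and

$$I_k(g_K)\le(2p)^k\|g_K\|_\infty\le\pi_0^{-1}e^{-cp}(2k/c)^k .$$

Since $M_k\ge\underline M_k^k$, we have $\sup_k(2k/c)^k/M_k<\infty$. So $I_k(g_K)\le M_k$ for all $k$ once $p$ is large.

The mirror pair has a single observed law. At $a$, its CATEs for $u<K$ differ by $2h(1-\epsilon)$, and its ATEs differ by $2(1-\pi_0)h(1-\epsilon)+o(1)$. Let $p\to\infty$ and then $\epsilon\to0$. ∎

The other two structural conditions cannot be removed.

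**Proposition 3.3.** *In each of the following cases there are, for all large $p$, two models with the same observed law whose values of $\tau(a)$ differ by at least a positive constant independent of $p$.*

(i) *The models lie in $\mathcal M_p(\Lambda)$ for a fixed $\Lambda>0$, and $M_k^{1/k}\to\infty$.*

(ii) *The confounder is uniform on an interval, $A\mid U\sim B_U$, and the $g_u$ are additive and satisfy Assumption 3.3.*

## 4 Derivative-based causal estimation

We observe $n$ independent copies of $(A,Y)$. The constants defining the model are known. Fix a target $a$ and an order $m$, and split the sample in half.

**Step 1: Mixture learning.** The mixtures satisfying Assumptions 3.1 and 3.2 have $O(p)$ parameters in $[0,1]$, and their laws are $O(p)$-Lipschitz in the maximum norm of these parameters. They therefore contain a $1/n$-net in total variation of logarithmic size $O(p\log(np))$. The minimum distance estimate on the first half gives $\hat P_A=\sum_v\hat\pi_v\hat Q_v$ with

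$$\mathbb E\,\mathrm{TV}(\hat P_A,P_A)\le C\sqrt{p\log(np)/n}.\tag{7}$$

**Step 2: Class-specific derivatives.** Fix $u$. Construct $\psi^0$ from $(\hat Q_v)_v$ by Lemma A.2, and $\hat\xi$ from $\hat Q_u$ by (5). For each $\psi=\psi^0+(ls_0/m)\hat\xi$ with $0\le l<m$, compute $\hat L_v$ and $\hat x_v$ from $\hat Q_v$. Let $\hat{\mathbb E}$ denote the average over the second half.

- If $\Lambda\le\sqrt p$, solve the linear system
$$\sum_v\hat\pi_ve^{\hat L_v-\hat L_u}\hat G_v=e^{-\hat L_u}\,\hat{\mathbb E}[YW_t(A)]\pmod{t^{Km}}\tag{8}$$
for polynomials $\hat G_1,\dots,\hat G_K$ of degree below $m$. If the system is singular, set them to zero.

- If $\Lambda>\sqrt p$, let $\chi=\mathbf 1\{|\sum_j\psi_j(A_j)-\hat x_u|\le s_0\Lambda/2\}$, and put $\hat G_u=\hat\pi_u^{-1}e^{-\hat L_u}\hat{\mathbb E}[\chi YW_t(A)]$.

Substitute the coefficients $[t^k]\hat G_u$ into the right side of (6) to obtain $\hat h_{u,k}$ for $k<m$.

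**Step 3: Extrapolation.** With the weights of (1), let $\hat\tau_u(a)$ be $\sum_{k<m}w_k\hat h_{u,k}$, truncated to $[-1,1]$. Put $\hat\tau(a)=\sum_u\hat\pi_u\hat\tau_u(a)$.

## 5 Guarantees for the causal effects

### 5.1 Polynomial sample size or impossibility

**Theorem 5.1.** *Suppose that (QA) holds. For every $\epsilon>0$ there are $\Lambda_\epsilon$, $\gamma_\epsilon$ and an estimator with the following property. For $\Lambda\ge\Lambda_\epsilon$, $n\ge p^{\gamma_\epsilon}$ and every model in $\mathcal M_p(\Lambda)$, with probability at least $1-\epsilon$ and after relabelling,*

$$\max_a|\hat\tau(a)-\tau(a)|\le\epsilon,\qquad\max_{u,a}|\hat\tau_u(a)-\tau_u(a)|\le\epsilon .$$

*Suppose that (QA) fails. For every $\Lambda$ and $\epsilon>0$, all large $p$, and every $n$, each estimator of $\tau(a)$ has expected absolute error at least $(1-\pi_0)\Delta_\infty-\epsilon$ somewhere in $\mathcal M_p(\Lambda)$.*

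### 5.2 The exact limiting minimax risk

Since labels are arbitrary, a CATE estimator returns $K$ pairs $(\hat Q_v,\hat\tau_v(a))$, with each $\hat Q_v$ a product law. Class $u$ is scored against the first index $v(u)$ that minimizes $d(\hat Q_v,Q_u)$. Define

$$\mathsf R_{n,p}=\inf\ \sup\ \mathbb E\max_u|\hat\tau_{v(u)}(a)-\tau_u(a)|.$$

The infimum is over estimators. The supremum is over models in $\mathcal M_p(\Lambda)$ that also satisfy $d(Q_u,Q_v)\le K\Lambda$ for all $u,v$. By symmetry, the risk does not depend on $a$. Put

$$\omega=\max(1,\sqrt p/\Lambda),\qquad p_*=p\,\omega^{2(K-1)}.$$

**Theorem 5.2.** *Let $\Lambda=p^\beta$ with $0<\beta<1$, and let $m\ge3$ be an integer. Suppose that $p\to\infty$ with*

$$\frac{np}{p_*^{\,m}\log p}\to\infty,\qquad\frac{np}{p_*^{\,m+1}}\to0 .$$

*Then $\mathsf R_{n,p}\to\Delta_m$, and the estimator of Section 4 attains this limit. Over the same models, the minimax expected absolute error for $\tau(a)$ is at most $\Delta_m+o(1)$, and it converges to $\Delta_m$ if $\beta\ge1/2$.*

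The theorem holds whether or not (QA) does. Each additional derivative costs a factor $p_*$ in sample size.

**Remark 5.3** (The cost of confounding). If $U$ is observed, the same statement holds with $p_*=p$ for every $\beta$. The first lower-bound construction in Appendix B applies unchanged. For the upper bound, use within-class frequencies in Step 1, which give $d(\hat Q_u,Q_u)=O_P(p/\sqrt n)=o_P(1)$, and use $\chi=\mathbf 1\{U=u\}$ in Step 2. As an example, take $K=2$ and $\Lambda=p^{1/4}$. The step to risk $\Delta_3$ then occurs near $n=p^2$ if $U$ is observed, and near $n=p^{7/2}$ if it is not.

**Remark 5.4** (Analytic outcomes). If $M_k=C^kk!$, then $\Delta_m=e^{-\Theta(m)}$. Each $h\in\mathcal C$ extends analytically, with bound $2$, to the $1/(2C)$-neighbourhood of $[0,1]$. The Riemann mapping theorem and the Schwarz lemma then give the upper bound. The function $(\min(1,C)(x-\kappa)/2)^m$ gives the lower bound. In the setting of Theorem 5.2, a small fixed accuracy $\epsilon$ for the CATE therefore takes $n=p_*^{\Theta(\log(1/\epsilon))}$ observations.

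## 6 An extension to the multi-proxy setting

Now let $Z\in\mathcal A^p$ be proxies that satisfy Assumptions 3.1 and 3.2, let the treatment $A$ be binary, and let $|Y|\le1$. As in the multi-proxy graph of Saha et al. (2026), $U$ and every $Z_j$ may affect both $A$ and $Y$. For a fixed level $a$, put

$$e_u(z)=\mathbb P(A=a\mid Z=z,U=u),\qquad g_u(z)=\mathbb E[Y\mid A=a,Z=z,U=u].$$

The CATE is $\tau_u(a,z)=g_u(z)$, and the ATE is $\tau(a)=\sum_u\pi_u\mathbb E_{Q_u}g_u$. Worst-case widths are defined as before, with an additional maximum over $z$ for the CATE.

**Theorem 6.1.** *Let $(M_k)$ be log-convex and fix $e_0\in(0,1/2]$. Assume that $e_u\ge e_0$ and $I_k(e_u),I_k(g_u)\le M_k$ for all $u,k$. As $\Lambda\to\infty$, the worst-case width for the CATE tends to zero if and only if (QA) holds. Under (QA), the width for the ATE also tends to zero.*

## 7 Conclusion and Future Directions

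In the model studied here, many treatments determine causal effects in the limit of growing separation exactly when the interaction bounds are quasi-analytic. The ability to classify units changes the sample size required, but it does not change this criterion.

Several questions remain. Theorem 3.1 gives no rate in $\Lambda$. The lower bound in Theorem 5.2 holds for all $m\ge1$, but our upper bound needs $m\ge3$, and the exact risk for the ATE is open when $\beta<1/2$. Our minimum distance steps are exhaustive searches, so we make no claim of computational efficiency. Continuous treatments and a growing number of classes are not covered.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *Let $Q,Q'$ be product laws, let $\psi$ be a direction, and suppose that $I_k(g)\le M_k$ for all $k$.*

(a) *$|[t^k]L_Q|\le p$ and $|[t^k](L_Q-L_{Q'})|\le2d(Q,Q')$.*

(b) *The coefficient $[t^k]G^\psi_{Q,g}$ is bounded by $C_k$, and it is $C_k$-Lipschitz in $\psi$ for the maximum norm.*

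(c) *The function $[t^k](e^{-L_Q}W_t)$ has $L^2(Q)$ norm at most $C_kp^{k/2}$.*

(d) *Every path function of $g$ lies in $\mathcal C$. Conversely, $I_k(h\circ T)\le\|h^{(k)}\|_\infty$ for every $h\in C^\infty[0,1]$.*

*Proof.* Let $\mu_j=\mathbb E_Q\psi_j\in[-1,1]$. Part (a) follows from $[t^k]L_Q=(-1)^{k-1}\sum_j\mu_j^k/k$ for $k\ge1$.

Next,

$$e^{-L_Q}W_t=\prod_j\Big(1+\frac t{1+t\mu_j}(\psi_j-\mu_j)\Big).$$

Its $t^k$ coefficient is $\sum_{|S|\le k}\gamma_S\Psi_S$, where $\Psi_S=\prod_{j\in S}(\psi_j-\mu_j)$ and $|\gamma_S|\le2^k$. The $\Psi_S$ are orthogonal in $L^2(Q)$ and bounded by $2^k$. This proves (c).

Let $A\sim Q$, and independently let $A'$ have the product law with factors $(1+(\psi_j-\mu_j)/2)Q_j$. Then $\mathbb E_Q[g\Psi_S]=2^{|S|}\mathbb E\nabla_Sg(A,A')$. Hence $\sum_{|S|=i}|\mathbb E_Q[g\Psi_S]|\le2^iM_i/i!$, which gives the bound in (b). By homogeneity the coefficient is also bounded for $\|\psi\|_\infty\le2$. Markov's polynomial inequality on line segments gives the Lipschitz bound.

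For (d), let $R_j$ be the $j$th factor of the path at $x=0$, so that the factor at $x$ is $x\delta_{a_j}+(1-x)R_j$. Independently for each $j$, draw $X_j\sim R_j$, and let $(V_j,V_j')$ be $(a_j,X_j)$ with probability $x$ and $(X_j,a_j)$ otherwise. Differentiating the product gives

$$h^{(k)}(x)=k!\sum_{|S|=k}\mathbb E[\pm\nabla_Sg(V,V')],$$

where the sign is the parity of the number of $j\in S$ for which the first option was taken. Thus $|h^{(k)}(x)|\le I_k(g)$.

Conversely, for $|S|=k$, $\nabla_S(h\circ T)$ is a $k$-fold difference of $h$ with steps in $\{0,\pm1/p\}$. Its absolute value is at most $p^{-k}\|h^{(k)}\|_\infty$, and $k!\binom pk\le p^k$. ∎

**Lemma A.2.** *For distinct product laws $Q_1,\dots,Q_K$ there is $\psi^0$ such that $\psi^0+s\xi$ is a separating direction for every direction $\xi$ and every $|s|\le s_0$.*

*Proof.* List the $N=\binom K2$ linear forms $\psi\mapsto(x_v-x_w)/(2d(Q_v,Q_w))$ as $\ell_1,\dots,\ell_N$. Each has norm one, so there are directions $\zeta_i$ with $\ell_i(\zeta_i)=1$. Start from zero. At step $i$ add $\pm4^{-i}\zeta_i$, choosing the sign so that $|\ell_i|\ge4^{-i}$ at the new point. Later steps change $\ell_i$ by at most $4^{-i}/3$. The final point satisfies $\|\psi^0\|_\infty\le1/3$ and $|\ell_i(\psi^0)|\ge\frac23 4^{-N}\ge2s_0$. Adding $s\xi$ changes each of these quantities by at most $s_0$. ∎

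**Lemma A.3** (Stability of the mixture). *Let $P_A=\sum_u\pi_uQ_u$ satisfy Assumptions 3.1 and 3.2 with $\Lambda\ge9K^4$. Let $P'_A=\sum_u\pi'_uQ'_u$ be any mixture of $K$ product laws. Put $\omega=\max(1,\sqrt p/\Lambda)$ and $\eta=\omega^{3(K-1)}\mathrm{TV}(P_A,P'_A)$. If $\eta$ is below a small constant, then after relabelling*

$$|\pi_u-\pi'_u|\le C\eta,\qquad d(Q_u,Q_u')\le C\sqrt p\,\eta .$$

*Proof.* **Step 1.** Let $N=\binom K2$. Assign the coordinates independently and uniformly to $3N$ groups, indexed by a block $i\in\{1,2,3\}$ and a pair $\{u,v\}$. The contribution of the group $(i,\{u,v\})$ to $d(Q_u,Q_v)$ has mean at least $\Lambda/(3N)$, and its variance is at most its mean. By Chebyshev's inequality, all these contributions are at least $\Lambda/(6N)$ with probability at least $1-36N^2/\Lambda>0$. Fix such an assignment.

By (2), each group carries an event $E$ with $|Q_u(E)-Q_v(E)|\ge c/\omega$. The function $(\mathbf 1_E-Q_v(E))/(Q_u(E)-Q_v(E))$ has mean one under $Q_u$ and mean zero under $Q_v$. For $u<K$, let $\phi^i_u$ be the product of these functions over $v\ne u$ in block $i$. Put $\phi^i_K=1-\sum_{u<K}\phi^i_u$. Then

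$$\mathbb E_{Q_v}\phi^i_u=\mathbf 1\{u=v\},\qquad\sum_u\phi_u^i=1,\qquad\|\phi^i_u\|_\infty\le C\omega^{K-1}.$$

**Step 2.** Let $X_i$ be the matrix with entries $(X_i)_{us}=\mathbb E_{Q'_s}\phi^i_u$. Its columns sum to one. Comparing the means of $\phi^1_u\phi^2_v\phi^3_w$ under the two mixtures gives

$$\sum_s\pi'_s(X_1)_{us}(X_2)_{vs}(X_3)_{ws}=\pi_u\mathbf 1\{u=v=w\}+O(\eta).$$

Sum over $w$, first with weight $1$ and then with weight $w$. With $\Pi=\mathrm{diag}(\pi)$, $\Pi'=\mathrm{diag}(\pi')$, $D=\mathrm{diag}(1,\dots,K)$ and some diagonal $D'$, we obtain

$$X_1\Pi'X_2^\top=\Pi+O(\eta),\qquad X_1D'\Pi'X_2^\top=D\Pi+O(\eta).$$

For small $\eta$ the first product is invertible, and so $X_1D'X_1^{-1}=D+O(\eta)$. The columns of $X_1$ form an eigenbasis of this matrix. Since $D$ has simple eigenvalues and the columns sum to one, $X_1=I+O(\eta)$ after relabelling. Thus $\Pi'X_2^\top=\Pi+O(\eta)$. Taking row sums gives $\pi'=\pi+O(\eta)$, and then $X_2=I+O(\eta)$.

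**Step 3.** Let $E$ be any event depending on blocks 2 and 3. The mean of $\phi^1_u\mathbf 1_E$ is $\pi_uQ_u(E)$ under $P_A$ and $\pi_uQ'_u(E)+O(\eta)$ under $P_A'$. So the marginals of $Q_u$ and $Q'_u$ on these blocks are within $O(\eta)$ in total variation. Using $\phi^2_u$ gives the same conclusion on block 1. Apply (2) to both marginals and add. ∎

In the next lemma all objects depend on a suppressed sequence index. A power series is *$\lambda$-negligible* if each coefficient is $O(\lambda^{-N})$ for every $N$. The distances between classes may grow at unrelated rates.

**Lemma A.4** (Separation of classes). *For $v$ in a fixed finite set $V$, let $L_v$ and $G_v$ be real power series with $L_v(0)=0$. Put $x_v=[t]L_v$ and $\lambda_{vw}=|x_v-x_w|$. Let $\lambda\to\infty$ with $\lambda\ge\max_{v,w}\lambda_{vw}$. Suppose that:*

1. *$\lambda_{vw}\to\infty$ for $v\ne w$;*
2. *each coefficient of $G_v$, $L_v$ and $L_v-L_w$ is $O(1)$, $O(\lambda)$ and $O(\lambda_{vw})$, respectively;*
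3. *$F=\sum_ve^{L_v}G_v$ is $\lambda$-negligible.*

*Then every coefficient of every $G_v$ tends to zero.*

*Proof.* We use induction on $|V|$. Multiplication by $e^{-L_w}$ preserves negligibility, because its coefficients grow at most polynomially in $\lambda$. This settles the case $|V|=1$. For $|V|\ge2$, it lets us assume that one $L_w$ is zero. We may then decrease $\lambda$ to $\max\lambda_{vw}$ without affecting the hypotheses.

It suffices to prove the conclusion along a further subsequence of any given subsequence. So assume that $\log\lambda_{vw}/\log\lambda\to\alpha_{vw}\in[0,1]$ for all $v\ne w$. Declare distinct $v,w$ equivalent if $\alpha_{vw}<1$. By the triangle inequality this partitions $V$ into clusters. There are at least two clusters, because some $\alpha_{vw}$ equals one. Fix $\alpha\in(1/2,1)$ larger than every within-cluster $\alpha_{vw}$.

For a cluster $B$, let $x_B$ be the value $x_v$ of one of its members, and set

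$$H_B(t)=\sum_{v\in B}e^{L_v(t)-x_Bt}G_v(t).$$

For $v\in B$, the series $L_v-x_Bt$ has linear coefficient $O(\lambda^\alpha)$. Its higher coefficients are $O(\lambda)=O(\lambda^{2\alpha})$. Hence $[t^i]H_B=O(\lambda^{\alpha i})$. Since $F=\sum_Be^{x_Bt}H_B$, every polynomial $R$ satisfies

$$\big(R(\partial_t/\lambda)F\big)(0)=\sum_B\sum_{i\ge0}R^{(i)}(x_B/\lambda)\,\lambda^{-i}\,[t^i]H_B.\tag{9}$$

The nodes $x_B/\lambda$ lie in $[-1,1]$, and their gaps are at least $\lambda^{-o(1)}$. Fix a cluster $B$ and integers $0\le k<m$. By Hermite interpolation, choose $R$ of degree below $m|V|$ whose derivatives of orders $0,\dots,m-1$ vanish at all nodes, except that $R^{(k)}(x_B/\lambda)=1$. Its coefficients are at most $\lambda^{o(1)}$ in absolute value, because the confluent Vandermonde determinant is a constant times a product of powers of the gaps.

The left side of (9) is negligible. On the right, the only term with $i<m$ is $\lambda^{-k}[t^k]H_B$. Therefore

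$$[t^k]H_B=O\big(\lambda^{\,k-(1-\alpha)m+o(1)}\big).$$

Since $m$ is arbitrary, $H_B$ is $\lambda$-negligible. So is $e^{x_Bt}H_B=\sum_{v\in B}e^{L_v}G_v$. The induction hypothesis now applies to each cluster. ∎

**Lemma A.5.** *Let $y_1,\dots,y_K$ be bounded sequences with pairwise gaps bounded below, and let $E_v(z)=e^{y_vz}+o(1)$ coefficientwise. On $K$-tuples of polynomials of degree below $m$, the map $(R_v)_v\mapsto\sum_vE_vR_v\bmod z^{Km}$ is eventually invertible, with bounded inverse.*

*Proof.* The function $\sum_ve^{y_vz}R_v(z)$ solves a linear differential equation of order $Km$. If its first $Km$ Taylor coefficients vanish, it is zero. Then every $R_v$ is zero, because the functions $z^ie^{y_vz}$ are linearly independent. By compactness the inverses are uniformly bounded, and this persists under an $o(1)$ perturbation. ∎

## Appendix B. Omitted Proofs

**Proof of Proposition 3.3.** In both cases we construct a mirror pair with $\mu=0$ and $|\tau(a)|$ bounded away from zero.

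(i) Use the mixture (3). Then $Q_2/Q_1=r(T)$, where $\log r$ is affine with coefficients bounded in $p$. Thus $\|r^{(k)}\|_\infty\le C^{k+1}$, with $C$ depending on $\Lambda$. Take $g_1=-c\,r(T)$, $g_2=c$, and all other $g_u$ equal to zero. Since $M_k^{1/k}\to\infty$, Lemma A.1(d) gives Assumption 3.3 for a small $c>0$ independent of $p$. We have $\mu=0$ and $\tau(a)\to c(1-e^{\Lambda/\kappa})/K\ne0$.

(ii) Let $U$ be uniform on $[\kappa,1-(q-1)\kappa]$. Let $\varphi\ge0$ be a nonzero smooth function that vanishes at both endpoints. Set

$$g_u(b)=c\Big(\frac{\varphi'(u)}p+\varphi(u)\frac{T(b)-u}{u(1-u)}\Big).$$

These functions are additive, and they satisfy Assumption 3.3 for a small $c>0$ independent of $p$. Since $g_u(b)B_u(b)=(c/p)\,\partial_u\big(\varphi(u)B_u(b)\big)$, integration in $u$ gives $\mu=0$. On the other hand, $\tau(a)=c\,\mathbb E[\varphi(U)/U]>0$. ∎

**Proof of Theorem 5.1.** With $\hat P_A$ from (7), choose $\tilde P\in\mathcal M_p(\Lambda)$ to minimize

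$$\hat\rho(P')=\mathrm{TV}(P'_A,\hat P_A)+\max_{S,b}\big|(\mathbb E_{P'}-\hat{\mathbb E})[Y\mathbf 1\{A_S=b_S\}]\big|,$$

and report the effects of $\tilde P$. The minimum exists because the criterion is continuous in $(\pi,Q,g)$, which ranges over a compact set.

There are $(q+1)^p$ events in the maximum. By (7) and Hoeffding's inequality, $\mathbb E\hat\rho(P)\le C\sqrt{p\log(np)/n}$. Also, $\rho(P,\tilde P)\le2\hat\rho(P)$. Take $r$ from Proposition 3.2 with tolerance $\epsilon/(K+1)$. For $n\ge p^{2r+2}$, Markov's inequality gives

$$\mathbb P\big(\rho(P,\tilde P)>p^{-r}\big)\le C_r\sqrt{(\log p)/p}.$$

Since $p\ge\Lambda$, this is below $\epsilon$ when $\Lambda_\epsilon\ge r$ is large. Proposition 3.2, with $\Delta_\infty=0$, gives both bounds.

The second assertion follows from the mirror pair in the proof of Theorem 3.1, whose two members have the same observed law. ∎

**Proof of Theorem 5.2: upper bound.** All estimates below are uniform over the model class.

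**Step 1.** By (7), the quantity $\eta$ of Lemma A.3, for $P_A$ and $\hat P_A$, satisfies

$$\sqrt p\,\eta=O_P\Big(\sqrt{p_*^3\log p/(np)}\Big)=o_P(1),$$

because $m\ge3$. So there is a deterministic $\epsilon_p\to0$ such that, with probability tending to one and after relabelling, $|\hat\pi_v-\pi_v|+d(\hat Q_v,Q_v)\le\epsilon_p$ for all $v$. Condition on a first half with this property. Then $v(u)=u$ for large $p$.

Fix $u$ and one of the directions $\psi$ used by the estimator. Put

$$\tilde G_v=(\pi_v/\hat\pi_v)\,e^{L_v-\hat L_v}\,G^\psi_{Q_v,g_v}.$$

By Lemma A.1(a,b), each coefficient of $\tilde G_v$ is bounded and differs from that of $G^\psi_{Q_v,g_v}$ by $o(1)$. We claim that

$$[t^k](\hat G_u-\tilde G_u)=o_P(1)\qquad(k<m).\tag{10}$$

**Step 2: the case $\beta\le1/2$.** Let $\hat F$ be the right side of (8). By (4), its mean is $F=\sum_v\hat\pi_ve^{\hat L_v-\hat L_u}\tilde G_v$. Within class $v$, write $e^{-\hat L_u}W_t=e^{L_v-\hat L_u}\cdot e^{-L_v}W_t$. The $t^i$ coefficient of the first factor is $O(\Lambda^i)=O(p^{i/2})$. Lemma A.1(c) therefore gives

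$$[t^i](\hat F-F)=O_P(p^{i/2}/\sqrt n).$$

Substitute $t=z/\Lambda$. By Lemma A.1(a), the series $E_v(z)=e^{(\hat L_v-\hat L_u)(z/\Lambda)}$ equals $e^{y_vz}+o(1)$ coefficientwise, where $y_v=(\hat x_v-\hat x_u)/\Lambda$. The $y_v$ are bounded, and their gaps are at least $s_0$. By Lemma A.5, the system (8) is nonsingular.

Let $R_v(z)$ be the part of $\hat\pi_v(\hat G_v-\tilde G_v)(z/\Lambda)$ of degree below $m$. The omitted coefficients are $O(\Lambda^{-m})$. By (8), the first $Km$ coefficients of $\sum_vE_vR_v$ are therefore

$$O_P(\omega^{Km-1}/\sqrt n)+O(\Lambda^{-m}).$$

By Lemma A.5, the coefficients of $R_u$ obey the same bound. Returning to $t$ and using $\Lambda\omega=\sqrt p$, we get, for $k<m$,

$$[t^k](\hat G_u-\tilde G_u)=O_P\Big(\frac{\Lambda^{m-1}\omega^{Km-1}}{\sqrt n}\Big)+O(\Lambda^{-1})=O_P\Big(\sqrt{\frac{p_*^m}{np}}\Big)+O(\Lambda^{-1}).$$

This proves (10).

**Step 3: the case $\beta>1/2$.** In class $v$, the sum $\sum_j\psi_j(A_j)$ has mean $\hat x_v+o(1)$. Hoeffding's inequality gives $\mathbb P(\chi\ne\mathbf 1\{U=u\})\le2e^{-c\Lambda^2/p}$. Since $n$ is polynomial in $p$, the two indicators agree on the whole second half with probability tending to one. With $\mathbf 1\{U=u\}$ in place of $\chi$, the series $\hat G_u$ has mean $\tilde G_u$. By Lemma A.1(a,c), its $t^k$ coefficient has variance $O(p^k/n)$, which is $o(1)$ for $k<m$. This proves (10).

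**Step 4.** Let $\xi$ be the direction (5) for $Q_u$, and let $h_u\in\mathcal C$ be the path function of $(Q_u,g_u,a)$. We have $\|\hat\xi-\xi\|_\infty=o(1)$. Combining (10), the Lipschitz bound in Lemma A.1(b), and (6) gives $\hat h_{u,k}=h_u^{(k)}(\kappa)+o_P(1)$. By (1),

$$|\hat\tau_u(a)-\tau_u(a)|\le\Delta_m+o_P(1).$$

Averaging with the weights $\hat\pi_u=\pi_u+o(1)$ gives the same bound for the ATE. The losses are bounded, so both bounds hold in expectation. ∎

**Proof of Theorem 5.2: lower bound.** Use the mixture (3), for which $d(Q_u,Q_v)=|u-v|\Lambda$. Let $h$ attain $\Delta_m$, and fix $\epsilon\in(0,1)$. We construct $h_u\in\mathcal C$ such that the outcomes $g_u=h_u\circ T$ satisfy

$$\mathbb E\mu(A)^2=O(p/p_*^{m+1}),\qquad\max_u|h_u(1)|\ge(1-\epsilon)\Delta_m-o(1).\tag{11}$$

This suffices. By Lemma A.1(d), the mirror pair belongs to the model class. Since $n\,\mathbb E\mu(A)^2\to0$, the total variation distance between its two sample laws tends to zero. The two models share the $Q_u$, and their CATEs at $a$ are $\pm h_u(1)$. Le Cam's two-point bound gives $\liminf\mathsf R_{n,p}\ge(1-\epsilon)\Delta_m$, and $\epsilon$ is arbitrary.

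**Step 1: the case $\beta\ge1/2$.** Put $h_u(x)=h(\kappa x/\theta_u)$, which lies in $\mathcal C$. Taylor's theorem gives $|h_u(x)|\le C|x-\theta_u|^m$. In class $u$, $pT(A)$ is binomial with mean $p\theta_u$. Hence

$$\mathbb E\mu(A)^2\le\mathbb E\,g_U(A)^2=O(p^{-m}).$$

Here $p_*=p$, and $h_u(1)\to\Delta_m$ for every $u$. This proves (11). It also proves the lower bound for the ATE.

**Step 2: the case $\beta<1/2$.** Now we make the classes cancel one another. In terms of $z=\Lambda(T-\kappa)$, the likelihood ratio $Q_u/Q_1$ is

$$E_u(z)=\exp\big(y_uz-p\,\mathrm{KL}(\kappa\|\theta_u)\big),\qquad y_u=\frac p\Lambda\log\frac{\theta_u(1-\kappa)}{\kappa(1-\theta_u)}\to\frac{u-1}{\kappa(1-\kappa)}.$$

Here $\mathrm{KL}$ is the Bernoulli divergence, and $p\,\mathrm{KL}(\kappa\|\theta_u)=O(\Lambda^2/p)=o(1)$. So Lemma A.5 applies to the $E_u$.

Let $H(z)=\Lambda^mh(\kappa+z/\Lambda)$. Because $h$ vanishes to order $m$ at $\kappa$, the function $H$ and each of its derivatives are bounded on $[-1,1]$, uniformly in $p$. Put $N=K(m+1)-1$. We seek scalars $c_u$ and polynomials $R_u$ of degree below $m$ such that

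$$\Phi(z)=\sum_uE_u(z)\big(c_uH(z)+R_u(z)\big)$$

has its first $N$ Taylor coefficients equal to zero. These are $N$ homogeneous linear equations in $N+1$ unknowns, so there is a nonzero solution. By Lemma A.5, the first $Km$ equations bound the coefficients of the $R_u$ by $C\max_u|c_u|$. We may therefore normalize so that $\max_u|c_u|=1$. Taylor's theorem then gives $|\Phi(z)|\le C|z|^N$ on $[-1,1]$.

Set

$$h_u(x)=(1-\epsilon)\Big(c_uh(x)+\Lambda^{-m}R_u\big(\Lambda(x-\kappa)\big)\Big).$$

The second term is a polynomial of degree below $m$ with coefficients $O(1/\Lambda)$. Since $M_0,\dots,M_{m-1}$ are positive, $h_u\in\mathcal C$ for large $p$. The second part of (11) also follows.

Finally, $\mu=(1-\epsilon)\Lambda^{-m}\Phi(z)/\sum_uE_u(z)$, and the denominator is at least $E_1=1$. In each class, $\omega z=\sqrt p\,(T(A)-\kappa)$ has bounded mean and uniformly sub-Gaussian tails. Using $|\mu|\le1$ on the event $|z|>1$, we obtain

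$$\mathbb E\mu(A)^2\le C\Lambda^{-2m}\omega^{-2N}+Ce^{-c\omega^2}.$$

The last term decays faster than any power of $p$. Since $\Lambda\omega=\sqrt p$ and $N-m=(K-1)(m+1)$,

$$\Lambda^{2m}\omega^{2N}=p^m\omega^{2(K-1)(m+1)}=p_*^{m+1}/p.$$

This proves (11). ∎
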